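# Re-entrant Replica Symmetry in Random Graph Bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

A bisection splits the vertices of a graph into two equal halves, and its cutsize is the number of edges running between them. On sparse Erdős–Rényi graphs, the optimal bisections have been argued to be replica symmetric up to and slightly beyond the critical mean degree $2\log 2$. We ask whether this simplicity survives heating, and prove that it does not. For every mean degree $\alpha>1$, replica symmetry is broken throughout an interval of temperatures just below the Kesten–Stigum temperature. Specifically, for a positive density of graph sizes, the distance between two bisections sampled from the same graph fails to concentrate, even allowing for exchange of the halves. Yet for $1<\alpha<\alpha_1$, with a constant $\alpha_1>2\log 2$, replica symmetry is restored at all sufficiently low temperatures. At these degrees, cooling takes the problem into a glassy phase and then out of it again.

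## 1 Introduction

Graph bisection asks for a partition of the $n$ vertices of a graph into two equal sets, with as few edges between them as possible. In physical terms, it is the ground state problem for an Ising ferromagnet whose magnetization is held at zero [6]. Write a bisection as $\sigma\in\{\pm1\}^n$ with $\sum_i\sigma_i=0$, and let $w(\sigma)$ be its cutsize. At inverse temperature $\beta$, bisections are weighted by the Gibbs measure $\mu(\sigma)\propto e^{-\beta w(\sigma)}$.

We take the graph from the ensemble $\mathcal G_{np}$, with $n$ even and fixed mean degree $\alpha=p(n-1)$. With high probability, the minimum cutsize is zero for $\alpha<\alpha_c=2\log2$ and extensive for $\alpha>\alpha_c$ [9]. Percus, Istrate, Gonçalves, Sumi and Boettcher [14] showed that the optimal bisections form a single cluster below $\alpha_c$. They argued that this replica symmetric behavior continues somewhat above $\alpha_c$. A zero-temperature cavity calculation by Šulc and Zdeborová [15] supports that picture, placing the glass transition at $\alpha\approx1.472$.

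Glassiness normally sets in as a system is cooled. One would therefore expect a problem with replica symmetric ground states to be replica symmetric at every temperature. Is that true of graph bisection?

Let $\sigma^1,\sigma^2$ be independent samples from $\mu$ on the same graph, and let $R=n^{-1}\sum_i\sigma^1_i\sigma^2_i$ be their overlap. The distance used in [14], which identifies a bisection with its mirror image $-\sigma$, is $(1-|R|)/2$. Define
$$\chi_n=\mathbb E\,\mathrm{Var}_{\mu\otimes\mu}(|R|).$$
We say that *replica symmetry* holds if $\chi_n\to0$, and that it is *broken* otherwise. Let $\beta_g$ be the Kesten–Stigum point, given by $\alpha\tanh^2(\beta_g/2)=1$. We find the following phase structure.

**Theorem.** *There is a constant $\alpha_1>2\log 2$ such that the following hold.*

1. *If $\alpha>1$ and $0\le\beta\le\beta_g$, then $R\to0$ in probability.*
2. *For every $\alpha>1$ there is $\beta_1>\beta_g$ such that replica symmetry is broken at every $\beta\in(\beta_g,\beta_1)$. More precisely, $\chi_n$ is bounded away from zero on a set of even $n$ of positive lower density.*
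3. *For every $\alpha\in(1,\alpha_1)$ there is $\beta_2<\infty$ such that, for every $\beta>\beta_2$, $|R|$ converges in probability to a positive constant.*

Part 1 is a standard second moment calculation, as in [10]. Parts 2 and 3 are the new results. We know of no earlier prediction or proof of replica symmetry breaking below $\alpha_c$.

The closest earlier work relates bisection to spin glasses. Dembo, Montanari and Sen [4] establish such a relation as the degree tends to infinity, and Zdeborová and Boettcher [18] conjecture an exact one on regular graphs. On regular graphs, Gheissari, Perkins and Yap [7] solve the fixed-magnetization ferromagnet up to the Kesten–Stigum point. Beyond that point, the annealed free energy is known to be incorrect for the diluted spin glass [8] and the antiferromagnet [3]. Such a result excludes the paramagnet, but it does not exclude a single pair of mirror-image states, as part 2 must. There is also a technical obstacle. The interpolation bound [5, 13], which supplies one half of the Mézard–Parisi formula [12], requires a sign condition that a ferromagnet violates.

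In Section 2 we get around this obstacle by showing that the free energies of bisection and of a spin glass agree to all orders at $\beta_g$. In Section 3 we deduce that replica symmetry breaks, and then show how the giant component restores it. Section 4 discusses the resulting picture and what it leaves open.

## 2 Free Energy

Put $\theta=\tanh(\beta/2)$ and $\tau=\alpha\theta^2-1$, so that $\tau=0$ at $\beta_g$.

We work with the multigraph $G$ having a Poisson$(\alpha n/2)$ number of edges, with independent uniform endpoints. Removing its loops and repeated edges gives a graph within total variation distance $o(1)$ of $\mathcal G_{np}$. The number of edges removed is bounded in probability, and hence so is the logarithm of the ratio of the two Gibbs measures. Thus convergence of $|R|$ to a constant holds in both models or in neither. The same is true of $\chi_n\to0$ along any given sequence of sizes. It suffices to prove the Theorem for $G$.

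Give each edge an independent sign $J$ with mean $t\in[0,1]$, and let
$$Z=\operatorname{Av}_\sigma\prod_{ij\in E}(1+\theta J_{ij}\sigma_i\sigma_j),\qquad f_n(t)=\frac1n\,\mathbb E\log Z,$$
where the average is over bisections. The corresponding Gibbs measure is again called $\mu$. At $t=1$ this is our problem, and at $t=0$ it is the Viana–Bray spin glass [17] restricted to bisections. Our goal in this section is an upper bound on
$$F=\limsup_{n\to\infty}f_n(1).$$

Whenever $\tau>0$ in Sections 2 and 3.1, it is taken small in terms of $\alpha$. Positive constants $c,C$ may depend on $\alpha$ and on the orders of the moments and expansions involved. They never depend on $t$, on $\tau$ or on a choice of subsequence. A quantity is *negligible*, written $O(\tau^\infty)$, if it is $O(\tau^N)$ for every $N$ as $\tau\downarrow0$.

### 2.1 Small overlaps

For one bisection, the product in $Z$ has mean 1. For two bisections with overlap $r$, the two products have joint moment $e^{\alpha\theta^2r^2n/2}$. By the Chernoff bound, two uniform bisections have overlap $r$ with probability at most $(n+1)^2e^{-n(r^2/2+r^4/12)}$. Hence $\mathbb EZ=1$ and
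$$\mathbb E\big[Z^2\,\mu^{\otimes2}(|R|\ge\eta)\big]\le(n+1)^3\exp\big(n\max(\tau,0)/2-n\eta^4/12\big).\tag{1}$$

Each edge changes $\log Z$ by a bounded amount. By Azuma's inequality and Poisson tail bounds, deviations of $\log Z$ of order $n$ therefore have exponentially small probability.

For $\tau\le0$, Eq. (1) and the Paley–Zygmund inequality give $\mathbb P(Z\ge1/2)\ge(n+1)^{-3}/4$. So $n^{-1}\log Z\to0$, and Eq. (1) proves **part 1** of the Theorem.

For $\tau>0$, the bound $|\partial_\theta f_n|\le\alpha/(2-2\theta)$ gives $\liminf f_n(t)\ge-C\tau$. Eq. (1) then shows that
$$\mu^{\otimes2}(|R|>\delta^2)\to0\ \text{ in probability},\qquad\text{where }\delta=C\tau^{1/8}.\tag{2}$$

### 2.2 Monomers and the cavity equation

We describe limits of $\mu$ by exchangeable arrays, following Panchenko [11]. Label the vertices $0,\dots,n-1$, and let $\iota_i$ indicate that $i$ is a *monomer*, or isolated vertex. Draw independent replicas $\sigma^1,\sigma^2,\dots$ from $\mu$. Pass to any subsequence along which the array $(\sigma^a_i,\iota_i)_{a,i}$ converges in distribution, to $(s^a_i,\iota_i)_{a,i}$ say.

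By the Aldous–Hoover theorem [2], the limit can be generated from independent uniform variables $\omega,u_a,v_i$ as follows. We have $\iota_i=\iota(\omega,v_i)$, and given these variables the spins $s_i^a$ are independent with means $x(\omega,u_a,v_i)$. We suppress $\omega$, call $u$ a *pure state*, and write $\langle\cdot\rangle$ for integration over the $u$'s.

Averages over vertices converge, jointly with the array, to integrals over $v$. In particular, the average spin $Y(\sigma)$ of the monomers converges to
$$y(u)=e^{\alpha}\int\iota(v)\,x(u,v)\,dv.$$
For almost every $u$,
$$\int x(u,v)\,dv=0,\qquad\int x(u,v)^2\,dv\le\delta^2,\qquad|y(u)|\le e^{\alpha/2}\delta.\tag{3}$$
The first relation is the bisection constraint. For the second, Eq. (2) bounds the inner product of almost every pair of vectors $x(u,\cdot)\in L^2$. By continuity it bounds that of every pair in the support of their law, including equal pairs. The third follows by Cauchy–Schwarz.

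The constraint prevents us from simply adding a new spin, so we attach edges to a monomer instead. Let $d$ be Poisson$(\alpha)$. Let $J_1,\dots,J_d$ be fresh signs, and let $x_b=x(\cdot,v_b')$ for fresh uniform variables $v'_b$. Put $z_0=y$ and $z_b=\theta J_bx_b$. Summing over subsets $U\subseteq\{0,\dots,d\}$, define
$$V=\sum_{|U|\text{ even}}\ \prod_{b\in U}z_b,\qquad W=\sum_{|U|\text{ odd}}\ \prod_{b\in U}z_b.\tag{4}$$
Then $(1-\theta)^d\le V\le2^d$ and $W/V=\tanh\sum_{b=0}^d\operatorname{artanh}z_b$.

**Lemma 1.** *The joint law of the spins and of $(\iota_i)_{i\ge1}$ is unchanged if the states $u_a$ are sampled with density $V/\langle V\rangle$ and the spins of column 0 are given the conditional means $(W/V)(u_a)$.*

*Proof.* Delete the edges at vertex 0. The resulting rooted graph is $G$ conditioned on 0 being a monomer. Let $I$ be the set of monomers. Up to relabeling, this law has density $|I|/\mathbb E|I|$ with respect to that of $G$ rooted at a uniform monomer. The density tends to 1 in $L^1$.

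The measure $\mu$ is invariant under permutations of $I$. So in the limit, given the state $u$, the spin $s$ of a uniform monomer has mean $y(u)$ and is independent of the other sampled spins.

Restoring the edges multiplies the weight of each replica by $\prod_{b=1}^d(1+\theta J_b\,s\,s_b')$, where the $s'_b$ are the spins of uniformly chosen vertices. In state $u$ this factor has mean $V$, and its product with $s$ has mean $W$. For fixed $d$ the normalizing constant is bounded away from zero. We may thus approximate its reciprocal by polynomials and pass to the limit. ∎

### 2.3 Odd moments

We first show that all moments of $x$ have their natural size.

**Lemma 2.** *For each integer $p\ge2$, $M_p:=\mathbb E\langle\int|x|^p\,dv\rangle\le C\delta^p$.*

*Proof.* We claim that $x(u_a,v_0)$ is the conditional expectation of $s_0^a$ given all the other spins. Let $K$ be the integral operator with kernel $x$, so that $\|K\|\le1$. For $r\ge1$, the kernel of $K(K^*K)^r$ at $(u_a,v_0)$ is a limit of averages of products of spins other than $s^a_0$. The operators $K-K(1-K^*K)^k$ are linear combinations of these, and converge to $K$ in Hilbert–Schmidt norm. So $x(u_a,v_0)$ is a function of the other spins, which proves the claim.

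Lemma 1 and Jensen's inequality now give
$$M_p\le\mathbb E\frac{\langle|W/V|^p\,V\rangle}{\langle V\rangle}.$$
Since $\tanh$ is subadditive on $[0,\infty)$,
$$|W/V|^p\le\Big(\sum_{b=0}^d|z_b|\Big)^p\le\sum_{b=1}^d|z_b|^p+|y|^p+(d+1)^p\sum_{b\ne b'}|z_b|^{p-1}|z_{b'}|.$$

For the first sum, let $L_b=\sum_{b'\ne b}|z_{b'}|$. Every nonconstant term of $V$ contains an index other than $b$, so $V/\langle V\rangle\le1+C^d(L_b+\langle L_b\rangle)$. For the other terms use $V/\langle V\rangle\le C^d$. Integrating over the independent $v'_b$ and applying Eq. (3), we get
$$M_p\le(\alpha\theta^p+C\delta)M_p+C\delta\,(M_{p-1}+\delta^{p-1}).$$
For $p\ge3$ we have $\alpha\theta^p\le(1+\tau)\theta\le1-c$. The lemma follows by induction from $M_2\le\delta^2$. ∎

For a finite nonempty set $B$ of replica labels, define the multi-overlap
$$Q_B=\int\prod_{a\in B}x(u_a,v)\,dv,$$
and give it *order* $|B|$. Give $y_a=y(u_a)$ order 1. A *monomial* is a product of such factors, and its order is the sum of theirs. Call a monomial *odd* if at least one factor has odd order. For example, $y_1^2$ and $Q_{\{1,2,3\}}^2$ are odd.

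The odd multi-overlaps are what distinguishes a ferromagnet from a spin glass. The next proof rests on two facts about them: the constraint removes the first, and the cavity equation contracts all the others.

**Lemma 3.** *For every odd monomial $M$, $\mathbb E\langle M\rangle$ is negligible.*

*Proof.* Fix $N$. We prove $\mathbb E\langle M\rangle=O(\delta^N)$ by downward induction on the order $k$ of $M$. For $k\ge N$ this follows from Lemma 2 and Hölder's inequality. Suppose it holds for all odd monomials of order greater than $k$.

Consider a monomial $Q_BM'$ of order $k$ on replicas $1,\dots,\ell$, with $r=|B|$ odd and $M'$ arbitrary. Its expectation is $\mathbb E[M'\prod_{a\in B}s_0^a]$, and $M'$ is a function of the columns other than 0. By Lemma 1,
$$\mathbb E\langle Q_BM'\rangle=\mathbb E\,\frac{\big\langle M'\prod_{a\in B}W(u_a)\prod_{a\le\ell,\ a\notin B}V(u_a)\big\rangle}{\langle V\rangle^{\ell}}.$$

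Expand $\langle V\rangle^{-\ell}$ in powers of $\langle V-1\rangle$ below the $N$th. The remainder is at most $C^{d}|\langle V-1\rangle|^N$, and contributes $O(\delta^N)$ by Lemma 2. Write the retained powers using new replicas, and expand every $V$ and $W$ by Eq. (4). This gives at most $C^{d+1}$ terms, each of odd degree at least $r$ in the $z$'s.

Terms of degree at least $N$ contribute $O(\delta^N)$. Consider the terms of degree strictly between $r$ and $N$. Integrating over $d$, the $J_b$ and the $v'_b$ turns them into a fixed finite family of odd monomials of order greater than $k$, with bounded coefficients. By induction they also contribute $O(\delta^N)$.

The terms of degree $r$ come from replacing $V$ by 1 and $W$ by $y+\theta\sum_bJ_bx_b$. The moment–cumulant formula for this compound Poisson sum gives
$$\mathbb E\langle Q_BM'\rangle=\sum_{\mathcal P}\mathbb E\Big\langle M'\prod_{D\in\mathcal P}\kappa_D\Big\rangle+O(\delta^N).\tag{5}$$
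Here $\mathcal P$ runs over the partitions of $B$, and
$$\kappa_{\{a\}}=y_a+\alpha\theta t\,Q_{\{a\}}=y_a,\qquad\kappa_D=\alpha\theta^{|D|}\,\mathbb E[J^{|D|}]\,Q_D\quad(|D|\ge2).$$

For $r=1$ the left side of Eq. (5) is zero. This proves the claim for every monomial of order $k$ having a factor $y_a$.

For $r\ge3$ we induct upward on $r$. Every partition with several blocks has an odd block of size less than $r$, and so has already been dealt with. The one-block partition leaves
$$(1-\alpha\theta^rt)\,\mathbb E\langle Q_BM'\rangle=O(\delta^N).$$
Since $\alpha\theta^rt\le1-c$, both inductions are complete. ∎

### 2.4 Comparison with the spin glass

Let $i,j$ be independent uniform vertices, and let $c_{ij}=\mu(\sigma_i\sigma_j)$. Differentiating the Poisson intensities of the two kinds of edge gives
$$f_n'(t)=\frac\alpha2\,\mathbb E\operatorname{artanh}(\theta c_{ij}).$$
Along a convergent subsequence, $\mathbb Ec_{ij}^r\to\mathbb E\langle Q^2_{\{1,\dots,r\}}\rangle$. Expand $\operatorname{artanh}$ with remainder $O(c_{ij}^N)$, for $N$ even. In the limit, the odd powers are negligible by Lemma 3, and the remainder is $O(\delta^{2N})$ by Lemma 2. These bounds are uniform over subsequences and over $t$. Fatou's lemma therefore gives
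$$\limsup_{n\to\infty}|f_n(1)-f_n(0)|=O(\tau^\infty).\tag{6}$$

We can now use the one-step interpolation bound of Franz and Leone [5], as formulated by Panchenko and Talagrand [13, Theorem 3]. We need only the following case, in which each cavity magnetization is a random sign times a fixed value.

Let $\pi$ be a law on $[-1,1]$, and let $x,x',x_1,x_2,\dots$ be independent samples from it. Let $\varepsilon,\varepsilon_1,\varepsilon_2,\dots$ be uniform signs. Define $V_0,W_0$ by Eq. (4), with $z_0=0$ and $z_b=\theta\varepsilon_bx_b$. The bound states that at $t=0$, if $Z$ is averaged over *all* spin configurations, then for $0<m<1$,
$$\frac1n\mathbb E\log Z\le\frac1m\,\mathbb E\log\mathbb E_\varepsilon V_0^m-\frac\alpha{2m}\,\mathbb E\log\mathbb E_\varepsilon(1+\theta\varepsilon xx')^m.$$

Averaging only over bisections increases $Z$ by a factor of at most $n+1$. Since $|\log V_0|\le Cd$, we may expand in $m$ uniformly over $\pi$. Together with Eq. (6), this gives
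$$F\le\mathcal B(\pi)+\frac m2\,\mathcal D(\pi)+Cm^2+O(\tau^\infty),\tag{7}$$
where, with $\psi(z)=\operatorname{artanh}^2(\theta z)$,
$$\mathcal B(\pi)=\mathbb E\log V_0-\frac\alpha2\,\mathbb E\log(1+\theta\varepsilon xx'),\qquad\mathcal D(\pi)=\mathbb E\,\mathrm{Var}_\varepsilon(\log V_0)-\frac\alpha2\,\mathbb E\psi(xx').$$

As a first application, let $\pi$ be a point mass at $a$, and put $h=\operatorname{artanh}(\theta a)$. Then $V_0=\cosh(h\sum_b\varepsilon_b)/\cosh^dh$. From $\log\cosh z=z^2/2-z^4/12+O(z^6)$ we find
$$\mathcal B(\pi)=-\tfrac14\tau(1+\tau)a^4+O(a^6).$$
Taking $a^2$ to be a small multiple of $\tau$ and letting $m\to0$ yields
$$F\le-c\tau^3.\tag{8}$$

## 3 Pure State Structure

We now return to $t=1$ and consider the two temperature ranges in turn.

### 3.1 $\beta$ slightly above $\beta_g$

Write $Z_n$ for $Z$ at size $n$. As in the scheme of Aizenman, Sims and Starr [1], consider the increments
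$$\Delta_n=\tfrac12\big(\mathbb E\log Z_n-\mathbb E\log Z_{n-2}\big).$$
We show that replica symmetry would make them too large to be compatible with Eq. (7). The idea of improving on a replica symmetric value by a small one-step perturbation was used by Toninelli [16] for the Sherrington–Kirkpatrick model.

#### 3.1.1 What replica symmetry would imply

Suppose that $\chi_n\to0$ along some sequence of sizes, and take a limit as in Section 2.2. Given $\omega$, the absolute inner product of $x(u,\cdot)$ and $x(u',\cdot)$ is then almost surely constant. By continuity it is constant on the support of the law of these vectors, including the diagonal. Equality in Cauchy–Schwarz shows that all the vectors $x(u,\cdot)$ agree up to sign.

Fix a state $u_0$ at random. Let $\pi$ be the random law of $x(u_0,v)$ for uniform $v$, and let $y=y(u_0)$. Put
$$q=\mathbb E\int x^2\,d\pi.$$
The quantities $V$, $xx'$ and $x'W/V$ are unchanged by a global sign flip, so they do not depend on the state.

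Lemma 3 allows us to symmetrize. Let $\Phi$ be a function, depending on $d$, whose derivatives of each fixed order are bounded by $C^{d+1}$ when its arguments lie in $[-1,1]$. Then
$$\mathbb E\,\Phi(y,x_1,x_2,\dots;x')=\mathbb E\,\Phi(0,\varepsilon_1x_1,\varepsilon_2x_2,\dots;x')+O(\tau^\infty).\tag{9}$$
To see this, expand both sides to order $N$, bounding the remainders by Lemma 2. A term differs between the two sides only if it contains $y$ or an odd power $x_b^r$. Its expectation is then at most $\mathbb E|y|$ or $\mathbb E|\int x^rd\pi|$, times its coefficient. Both are negligible, by Cauchy–Schwarz and Lemma 3 applied to $y_1^2$ and $Q^2_{\{1,\dots,r\}}$.

**Lemma 4.** *Along the chosen sequence, $\liminf\Delta_n\ge\mathbb E\mathcal B(\pi)-O(\tau^\infty)$. Moreover, with no assumption on $\chi_n$, we have $\Delta_n\ge-C$ for all even $n\ge4$.*

*Proof.* Obtain $G'$ from $G$ by deleting all edges at vertices 0 and 1. Obtain $H$ by also deleting these two vertices. Adding Poisson$(\alpha(n-2)/n)$ uniform edges to $H$ gives a copy $H'$ of the model of size $n-2$. Thus
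$$2\Delta_n=\mathbb E\log\frac{Z(G)}{Z(G')}+\mathbb E\log\frac{Z(G')}{Z(H)}-\mathbb E\log\frac{Z(H')}{Z(H)}.$$

Let $k\ge2$ be the number of monomers of $G'$. Counting bisections and using the symmetry among monomers,
$$\frac{Z(H)}{Z(G')}=\frac{2(n-1)}n\,\mu_{G'}(\sigma_0\ne\sigma_1)\le\frac k{k-1}.$$
So the middle term is always at least $-\log2$, and asymptotically at least $-o(1)$. Each of the other two logarithms is bounded in absolute value by $C$ times the number of edges involved. This proves $\Delta_n\ge-C$, and gives uniform integrability.

As in Lemma 1, $G'$ is asymptotically a copy of $G$ with two marked monomers. Since $V$ does not depend on the state, the first term tends to $2\,\mathbb E\log V$.

The measure $\mu_H$ is $\mu_{G'}$ conditioned on $\sigma_0\ne\sigma_1$. In the limit, this event has the same probability $(1-y^2)/2\ge1/4$ in every state, and given the state it is independent of the other spins. The conditioning therefore has no effect, and $\mathbb E\log(Z(H')/Z(H))\to\alpha\,\mathbb E\log(1+\theta xx')$. Applying Eq. (9) to both limits completes the proof. ∎

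#### 3.1.2 The instability

**Lemma 5.** *In the same limit, $\mathbb E\mathcal D(\pi)\le-cq^4+O(\tau^\infty)$.*

*Proof.* Put $h_b=\operatorname{artanh}(\theta x_b)$. Up to a term independent of the signs, $\log V_0$ equals
$$\phi(\varepsilon)=\log\cosh\sum_b\varepsilon_bh_b=\sum_{U\subseteq\{1,\dots,d\}}\hat\phi(U)\prod_{b\in U}\varepsilon_b.$$
This function is even, so only sets of even size occur. Hence
$$\mathrm{Var}_\varepsilon\,\phi\le\frac12\sum_U|U|\,\hat\phi(U)^2-\sum_{|U|=4}\hat\phi(U)^2.\tag{10}$$

The first sum equals $\sum_b\mathbb E_\varepsilon(\partial_b\phi)^2$, where $\partial_b\phi$ is half the difference between the values at $\varepsilon_b=1$ and $\varepsilon_b=-1$. Explicitly,
$$\partial_b\phi=\operatorname{artanh}\Big(\theta x_b\tanh\sum_{b'\ne b}\varepsilon_{b'}h_{b'}\Big).$$
Because $d$ is Poisson, the first sum has expectation $\alpha\,\mathbb E\psi(x'W_0/V_0)$. By Eq. (9), this is $\alpha\,\mathbb E\psi(x'W/V)+O(\tau^\infty)$.

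Now consider the average of $s_0^as_1^a$ over all replicas $a$. In the original description of the array it is $xx'$, and in that of Lemma 1 it is $x'W/V$. Therefore $\mathbb E\psi(x'W/V)=\mathbb E\psi(xx')$. Up to a negligible error, the first term of Eq. (10) cancels the second term of $\mathcal D$.

In the remaining sum, keep only the event that $d=4$ and all $|x_b|\le1/20$. The coefficient $\hat\phi(\{1,2,3,4\})$ is $h_1h_2h_3h_4$ times an average of
$$(\log\cosh)^{(4)}(z)=-2(1-\tanh^2z)(1-3\tanh^2z)$$
over points with $|z|\le0.21$. This derivative is less than $-1$ there. Consequently
$$\mathbb E\mathcal D(\pi)\le-\mathbb P(d=4)\,\theta^8\;\mathbb E\Big(\int_{|x|\le1/20}x^2\,d\pi\Big)^4+O(\tau^\infty).$$
By Lemma 2 the restriction on $x$ can be dropped at negligible cost. Jensen's inequality finishes the proof. ∎

We now have two lower bounds on $\mathbb E\mathcal B(\pi)-F$. Averaging Eq. (7) over $\pi$, with $m$ a small multiple of $q^4$, gives
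$$\mathbb E\mathcal B(\pi)-F\ge cq^8-O(\tau^\infty).$$
On the other hand, $\log V_0\ge-\sum_bh_b^2/2$, and the edge term of $\mathcal B$ contributes nonnegatively. So $\mathbb E\mathcal B(\pi)\ge-Cq$, and Eq. (8) gives
$$\mathbb E\mathcal B(\pi)-F\ge c\tau^3-Cq.$$
Use the second bound if $q$ is below a small multiple of $\tau^3$, and the first otherwise. By Lemma 4, there is $c_0=c_0(\alpha)>0$ such that for all sufficiently small $\tau>0$,
$$\liminf\Delta_n\ge F+2c_0\tau^{24}\quad\text{along every sequence with }\chi_n\to0.\tag{11}$$

But the average of $\Delta_4,\Delta_6,\dots,\Delta_n$ is $f_n(1)+o(1)\le F+o(1)$, and every $\Delta_n$ is at least $-C$. Hence the set
$$\mathcal N=\{n\text{ even}:\ \Delta_n\le F+c_0\tau^{24}\}$$
has positive lower density. By Eq. (11), $\liminf_{n\in\mathcal N}\chi_n>0$. This proves **part 2** of the Theorem.

### 3.2 $\beta$ large

At low temperature the structure of the graph takes over. Let $S$ be the giant component, of size $(g+o(1))n$, where $g=g(\alpha)>0$. Besides local convergence of $G$ to the Poisson$(\alpha)$ Galton–Watson tree, we use two results of Luczak and McDiarmid [9].

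- For $\alpha<\alpha_c$, with high probability there is a bisection of cutsize zero.
- For $\alpha>1$ and $\lambda>0$ there is $\zeta>0$ such that, with high probability, every partition of $S$ into two parts of size at least $\lambda n$ cuts at least $\zeta n$ edges.

Identify $\sigma$ with its set $A$ of minus spins. For any vertex set $B$, let $w(B)$ be the number of edges leaving it. A *droplet* is a connected component of the subgraph induced by $A$.

#### 3.2.1 The giant component chooses a side

We begin by fixing constants. Since $\log\alpha+1-\alpha<0$, there are $\beta_0,\gamma,\lambda>0$ with
$$\log\alpha+1-\alpha(1-e^{-\beta_0})(1-\lambda)\le-2\gamma.\tag{12}$$
Fix an integer $T\ge2\beta_0/\gamma$. A *tail* is a path of $T$ vertices in $S$, joined to the rest of the graph by a single edge at one end. With high probability the tails are disjoint, and by local convergence there are at least $\kappa n$ of them for some $\kappa\in(0,1)$. Decrease $\lambda$ so that $\lambda<\min(\kappa,g)/4$. All these constants can be chosen uniformly for $\alpha\in[\alpha_c,2]$.

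For $\alpha\le\alpha_c$, take $\zeta$ from the second result above. To go beyond $\alpha_c$, take instead the value of $\zeta$ belonging to $\alpha_c$ and $\lambda/2$. Choose $\alpha_1\in(\alpha_c,2]$ with
$$\alpha_1-\alpha_c\le\zeta,\qquad g(\alpha_1)-g(\alpha_c)<\lambda/2.$$

Couple the graphs at different mean degrees by adding edges. For $\alpha_c<\alpha<\alpha_1$, the giant component then contains the one at $\alpha_c$, together with fewer than $\lambda n/2$ other vertices. So for every $\alpha\in(1,\alpha_1)$, splitting $S$ into two parts of size at least $\lambda n$ costs at least $\zeta n$ edges. The same coupling and the first result show that the minimum cutsize is at most $(\zeta/2+o(1))n$.

From now on, let
$$\beta>\beta_2=\max\{\beta_0,\ 4/\zeta,\ \log(2/\kappa)\}.$$
Bisections exceeding the minimum cutsize by $n/\beta$ have total probability at most $2^ne^{-n}$. All others cut fewer than $\zeta n$ edges, and so one of their halves contains at most $\lambda n$ vertices of $S$.

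Let $\nu$ be $\mu$ conditioned on $|A\cap S|\le|S|/2$. We have shown that, with high probability, $\nu(|A\cap S|\le\lambda n)=1-o(1)$. Also, $\mu$ is within $o(1)$ of the equal mixture of $\nu$ and its mirror image. It remains to prove that $R$ converges under $\nu\otimes\nu$.

#### 3.2.2 Droplets are small

Removing a droplet lowers the cutsize but unbalances the bisection. We restore the balance by cutting off tails. This is a positive-temperature use of the tree stripping in [14].

**Lemma 6.** *For every $\xi>0$ there is $L$ such that, with probability tending to 1 over $G$ and $\sigma\sim\nu$, at most $2\xi n$ vertices lie in droplets of size at least $L$.*

*Proof.* For large $L$, the components other than $S$ having size at least $L$ contain at most $\xi n$ vertices. So we need only consider droplets in $S$.

Let $\mathcal Z(k,j)$ be the sum of $e^{-\beta w(B)}$ over sets with $|B|=k$ and $|B\cap S|\le j$. If $j\le2\lambda n$, each such $B$ is disjoint from at least $\kappa n/2$ tails. Adding one of them increases $w$ by at most 1, and any given set arises in this way at most $n$ times. Hence
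$$\mathcal Z(k,j)\le\frac{2e^\beta}\kappa\,\mathcal Z(k+T,j+T)\le e^{2\beta}\,\mathcal Z(k+T,j+T).$$
For $s\le\lambda n$, apply this $\lfloor s/T\rfloor$ times. Then add fewer than $T$ further vertices, at a cost $e^{o(n)}$ since the maximum degree is $o(n)$. We obtain
$$\mathcal Z(n/2-s,\lambda n)\le e^{\beta\gamma s/\beta_0+o(n)}\,\mathcal Z(n/2,n).$$

Suppose that $\Gamma$ is the union of the droplets in $S$ of size at least $L$. Then $w(A)=w(\Gamma)+w(A\setminus\Gamma)$. So the $\mu$-probability that $|A\cap S|\le\lambda n$ and that this union is a specified set $\Gamma$ is at most
$$e^{o(n)}\big(e^{\gamma|\Gamma|-\beta_0w(\Gamma)}\big)^{\beta/\beta_0}.\tag{13}$$

We sum over sets $\Gamma$ of size $s\in[\xi n,\lambda n]$ whose components all have at least $L$ vertices. Such a set has a spanning forest with $r\le n/L$ trees. There are at most $\binom srs^{s-r}$ such forests on $s$ labeled vertices. Moreover, $w(\Gamma)$ is Poisson with mean $\alpha s(1-s/n)$, independently of the edges inside $\Gamma$. By Eq. (12),
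$$\begin{aligned}\mathbb E\sum_\Gamma e^{\gamma|\Gamma|-\beta_0w(\Gamma)}&\le\sum_{s,r}\binom ns\binom sr\Big(\frac{\alpha s}n\Big)^{s-r}e^{\gamma s-\alpha(1-e^{-\beta_0})(1-\lambda)s}\\&\le\sum_{s,r}\Big(\frac{en}r\Big)^re^{-\gamma s}\ \le\ n^2(eL)^{n/L}e^{-\gamma\xi n}.\end{aligned}$$
For large $L$ this is exponentially small. By Markov's inequality the sum itself is exponentially small with high probability. Since $\beta\ge\beta_0$, so is the sum of the bounds (13). ∎

#### 3.2.3 Consequences for the overlap

For $y\in[-1,1]$, consider the unconstrained Ising model on the ball $N_r(i)$ of radius $r$ about $i$. Give it edge weights $1+\theta\sigma_k\sigma_l$ and vertex weights $1+y\sigma_k$, and set all outside spins to $+1$. Let $x_r(i,y)$ be the mean of $\sigma_i$. By the FKG inequality, this mean is nondecreasing in $y$, and does not increase when the ball is replaced by a larger set.

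At the root $o$ of the Galton–Watson tree, let $x(o,y)=\lim_rx_r(o,y)$. Put $X_r(y)=\mathbb E\,x_r(o,y)$ and $X(y)=\mathbb E\,x(o,y)$. Summing over the subtrees of the children $k$ of $o$ gives
$$x(o,y)=\tanh\Big(\operatorname{artanh}y+\sum_k\operatorname{artanh}\big(\theta x(k,y)\big)\Big).$$
Thus $X$ is strictly increasing. By local convergence, $n^{-1}\sum_ix_r(i,y)\to X_r(y)$ in probability. The convergence is uniform in $y$, because the functions are monotone and $X_r$ is continuous.

Sample $\sigma$ from $\nu$, and pass to a subsequence along which the monomer magnetization $Y(\sigma)$ converges in law to some $Y_\infty$. Take independent uniform vertices $i,j$ and a radius $\rho>r+1$. The balls $N_\rho(i)$ and $N_\rho(j)$ have sizes bounded in probability. With high probability they are disjoint and nonadjacent.

Reveal all spins outside these two balls and the monomer set $I$. Then repeatedly reveal the neighbors of every revealed minus spin. Let $\mathcal F$ consist of $G$, $i$, $j$ and the revealed spins, and let $\Lambda$ be the unrevealed part of the balls. Three facts hold.

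- All outside neighbors of $\Lambda$ are plus. Given $\mathcal F$, the spins on $\Lambda\cup I$ have Ising weights with this boundary condition, subject to a fixed sum. The conditioning that defines $\nu$ imposes nothing further with high probability, since $\lambda<g/4$.
- Under the uniform law with this fixed sum, the spins of $\Lambda$ are sampled without replacement from a population of order $n$. They are thus within $o(1)$ in total variation of independent spins with an $\mathcal F$-measurable mean $Y+o(1)$. Restoring the edge weights gives, up to $o(1)$, the Ising model above on $\Lambda$, with $y=Y$.
- $\Lambda$ contains $N_r(i)\cup N_r(j)$ unless a droplet of size at least $\rho-r$ comes within distance $r+1$ of $i$ or $j$. By Lemma 6 and uniform integrability of ball sizes, the probability of this tends to zero as $n\to\infty$ and then $\rho\to\infty$.

Up to these errors, $\sigma_i$ and $\sigma_j$ are independent given $\mathcal F$, and the conditional mean of $\sigma_i$ lies between $x_\rho(i,Y)$ and $x_r(i,Y)$. The expected gap between these two bounds has a limit no larger than $\mathbb E[X_r(Y_\infty)-X(Y_\infty)]$. This vanishes as $r\to\infty$. Therefore
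$$\mathbb E[\sigma_i\mid\mathcal F]-x_r(i,Y)\to0,\qquad\mathbb E[\sigma_i\sigma_j\mid\mathcal F]-x_r(i,Y)\,x_r(j,Y)\to0\tag{14}$$
in $L^1$, as $n$, then $\rho$, then $r$ tend to infinity.

The bisection constraint now determines $Y$. It gives $\mathbb E[\sigma_i\varphi(Y)]=0$ for every continuous $\varphi$. By Eq. (14), $\mathbb E[X(Y_\infty)\varphi(Y_\infty)]=0$, so $X(Y_\infty)=0$ almost surely. Hence $X$ has a zero $y_*$, which is unique by strict monotonicity. It follows that $Y\to y_*$ in probability along the full sequence.

Put
$$q_*=\mathbb E\,x(o,y_*)^2.$$
Averaging Eq. (14) over $\nu$, we find
$$\mathbb E\,\nu^{\otimes2}(R)=\mathbb E\,\nu(\sigma_i)^2\to q_*,\qquad\mathbb E\,\nu^{\otimes2}(R^2)=\mathbb E\,\nu(\sigma_i\sigma_j)^2\to q_*^2.$$
So $R\to q_*$ under $\nu\otimes\nu$, and $|R|\to q_*$ under $\mu\otimes\mu$. Finally, $\mathbb E[\nu(\sigma_i)\mathbf 1_{i\in S}]\ge g-2\lambda-o(1)$, which forces $q_*>0$. This proves **part 3** of the Theorem.

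## 4 Discussion and Conclusions

For $1<\alpha<\alpha_1$, random graph bisection changes phase at least twice as it is cooled. Replica symmetry holds, then breaks, then holds again. This happens even for $1<\alpha<2\log2$, where the optimal cutsize is zero.

The monomers show what distinguishes the two ordered regimes. Just beyond $\beta_g$, Lemma 3 says that they divide evenly between the halves, to all orders in $\tau$. The ferromagnetic sign of the couplings is then almost invisible, and the system is frustrated like a spin glass. For $\beta>\beta_2$ we have instead $y_*<0$. Indeed, $y_*\ge0$ would make $x(o,y_*)$ nonnegative with mean zero, contradicting $q_*>0$. So the giant component takes one side and the monomers favor the other, which relieves the frustration. This is the positive-temperature form of the asymmetric ground states described in [14, 15].

The fluctuations in part 2 cannot be explained by the coexistence of a few phases. In a limit of the multigraph model, identify states whose vectors $x(u,\cdot)$ agree up to sign. Adding any fixed number of random edges does not change the limiting law. Each added edge reweights the states by a factor $1+\theta x(u,v)x(u,v')$.

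Suppose that the measure is carried by $k$ classes of positive weight, with $2\le k<\infty$. As edges are added, the log-ratio of any two weights performs a random walk whose step is not identically zero. The largest weight therefore tends to 1 in probability, while $k$ stays fixed. Since the law of the weights is invariant, the event $2\le k<\infty$ has probability zero. Thus every limit along $\mathcal N$ has infinitely many pure states with positive probability.

Several questions remain. We expect the lower bound on $\chi_n$ to hold for all large $n$, but have proved it only on a set of positive density. We have not shown that the glassy temperatures form a single interval, and our constants do not usefully locate its lower end. It is also natural to conjecture that the left side of Eq. (6) is exactly zero for small $\tau$.

Finally, the phase structure bears on algorithms. An annealing schedule that stays in equilibrium must pass through the glassy phase, even on graphs whose optimal bisections are easy to construct. We have not proved that this slows annealing down. Whether it does, or whether rapid cooling can bypass the glass, is open.
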